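# Uniformly consistent regression in Orlicz spaces: in which norm?

Claude

*Autonomous unpublished manuscript*

## Regression as a metric projection

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\mathbb R$, and let $(\mathcal B,\|\cdot\|)$ be a rearrangement invariant (r.i.) space on $[0,1]$ in the sense of [3]. We always assume $\mathcal B\ne L^\infty$. The norm of a function depends only on its law, so it is defined for every real random variable. The *$\mathcal B$-risk* of a measurable $f\colon\mathcal X\to\mathbb R$ is
$$R_P(f)=\|Y-f(X)\|.$$
A regression function is a minimizer of $R_P$, that is, a metric projection of $Y$ onto the functions of $X$.

Salzo [12] develops this viewpoint for $\mathcal B=L^p$. He obtains a deviation bound whose stochastic term depends on $P$ only through $\|Y\|_p$, and his title asks about Orlicz spaces. We determine how far bounds of this kind extend.

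A *Young function* is a finite, even, convex $\Phi\not\equiv0$ with $\Phi(0)=0$. Set $I(z)=\int\Phi(z)$. The Luxemburg and Orlicz norms of $L^\Phi$ are
$$\|z\|_\Phi=\inf\{c>0\mid I(z/c)\le1\},\qquad \|z\|^\circ_\Phi=\inf_{c>0}c\,(1+I(z/c))\le2\|z\|_\Phi .$$
We call $\Phi$ a *power* if $\Phi=c|\cdot|^p$ with $p\ge1$, and *rapid* if $\Phi(ct)/\Phi(t)\to+\infty$ as $t\to+\infty$ for every $c>1$. Condition $\Delta_2$ means that $\Phi(2t)\le K\Phi(t)$ for some $K$ and all large $t$.

## The problem of uniform consistency

Fix:

- a separable reflexive space $\mathcal F$ whose dual has type $q^*=q/(q-1)$ with constant $T$, where $q\in[2,+\infty[$;
- a measurable feature map $\Lambda\colon\mathcal X\to\mathcal F^*$ with $0<\kappa=\sup\|\Lambda\|<+\infty$;
- a radius $\rho>0$ and the class $\mathcal H=\{\langle u,\Lambda(\cdot)\rangle\mid\|u\|\le\rho\}$, whose elements are bounded by $\beta=\kappa\rho$.

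Set $\mathcal P=\{P\mid\|Y\|\le1\}$ and $\mathcal E_P(f)=R_P(f)-\inf_{\mathcal H}R_P$. An estimator $\hat f_n$ maps $n$ independent copies of $(X,Y)$ to a measurable function, not necessarily in $\mathcal H$. We write $\mathsf P^*$ for the outer measure of $P^{\otimes n}$ and $P_n$ for the empirical measure.

The norm of $\mathcal B$ is *learnable* if, for every such $\mathcal H$, some estimators satisfy
$$(\forall\varepsilon>0)\quad\sup_{P\in\mathcal P}\mathsf P^*[\mathcal E_P(\hat f_n)>\varepsilon]\to0 .$$

We prove the following.

- The Luxemburg norm is learnable if and only if $\Phi$ is a power or is rapid (Theorem 3). Otherwise even the best constant cannot be learned uniformly.
- For a differentiable, strictly convex non-power $\Phi$ satisfying $\Delta_2$, every estimator is arbitrarily slow in the Luxemburg norm at some fixed distribution (Theorem 4).
- On a reflexive $L^\Phi$, the Orlicz norm is also learnable only for powers (Theorem 5).
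- Every $L^\Phi$ nevertheless has an equivalent learnable r.i. norm. For regular $\Phi$ it lies between the two classical norms, and in the reflexive case the rate is polynomial (Theorem 6 and Corollary 2).
- Some uniformly convex r.i. space has no equivalent learnable r.i. norm (Theorem 7).

The lower bounds concern rates and uniformity for the norm risk. They do not exclude consistency at each fixed $P$, and they do not apply to integral risks such as $\mathsf E\Phi(Y-f(X))$, which are the subject of [4, 8].

The closest statistical result is that of Mies [10]: the *value* of a Luxemburg norm cannot be estimated uniformly on its unit ball. This holds for powers too, so it does not decide whether minimizers can be learned. The use of unseen outliers, there and here, goes back to Bahadur and Savage [2].

## Some geometry of rearrangement invariant spaces

Let $\mathcal B_0$ be the closure of $L^\infty$ in $\mathcal B$. We recall from [3] that:

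- $\mathcal B$ embeds in $L^1$, conditional expectations are contractions, and $\|y\|\le\liminf\|y_k\|$ if $y_k\to y$ a.e. (Fatou property);
- a uniformly bounded sequence that vanishes in measure vanishes in norm, so $\|z1_{S_k}\|\to0$ if $z\in\mathcal B_0$ and $|S_k|\to0$;
- $\mathcal B_0$ is separable, its functionals are given by integrable functions, and $\mathcal B=\mathcal B_0$ when $\mathcal B$ is separable.

A *spike sequence* is a norm-bounded sequence $(s_k)$ whose supports $S_k$ satisfy $|S_k|\to0$. Consider two properties.

**(M₀)** If $z,z'\in\mathcal B_0$ have equal norms and $(s_k)$ is a spike sequence, then $\|z+s_k\|-\|z'+s_k\|\to0$.

**(M)** If $(y_k)$ is bounded in $\mathcal B$, $y_k\to y$ a.e., and $h,h'\in L^\infty$, then
$$\limsup\big(\|y_k-h\|-\|y_k-h'\|\big)\le\big(\|y-h\|-\|y-h'\|\big)_+ .$$

Both are variants of Kalton's property (M) [7], which concerns weakly null sequences. Versions for other topologies appear in fixed point theory [6].

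**Lemma 1.** *If $\mathcal B$ is separable, (M₀) implies (M).*

*Proof.* The sequence $y_k-y$ differs from a spike sequence by a uniformly vanishing one. Set $z=y-h$ and $z'=y-h'$. Let $z''$ be the nonnegative multiple of $z$ of norm $\|z'\|$, or any vector of that norm if $z=0$. If $\|z\|\ge\|z'\|$, then $\|z-z''\|=\|z\|-\|z'\|$. Otherwise $z$ is a convex combination of $\pm z''$. In both cases, apply (M₀) to $\pm z''$ and $z'$. ∎

We also need two classical tools.

**Theorem (Mazur; see [11]).** *A continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set.*

**Theorem (symmetrization and contraction [9]).** *Let $\mathcal G$ be a bounded, pointwise separable class of functions of $(x,y)$, let $\psi(\cdot,y)$ be $1$-Lipschitz and vanish at $0$, and let $\epsilon_i$ be independent random signs. Then*
$$\mathsf E\sup_{g\in\mathcal G}|(P_n-P)\psi(g,y)|\le4\,\mathsf E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\epsilon_ig(X_i,Y_i)\Big|.\tag{1}$$

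For $\mathcal G=\mathcal H$, the type inequality bounds the last expectation by $T\beta n^{-1/q}$.

## The lower bound

Fix $x_0$ with $\Lambda(x_0)\ne0$. For $y\in\mathcal B$, let $P_y$ be the law of $(x_0,y)$, and set
$$e_y(t)=\|y-t\|-\min_{t'\in\mathbb R}\|y-t'\|,\qquad\pi_n(y,\gamma)=\mathsf P^*\big[e_y(\hat f_n(x_0))>\gamma\big],$$
where the sample is drawn from $P_y$. A best constant has modulus at most $2\|y\|/\|1\|$. So, when $\|y\|$ is small, $P_y\in\mathcal P$, the class $\mathcal H$ contains a regression function, and $\mathcal E_{P_y}(f)=e_y(f(x_0))$.

A function $y$ and a spike sequence $(s_k)$ are *in conflict* if, for some reals $t_0,t_1$ with midpoint $t$,
$$\|y-t_0\|<\|y-t\|,\qquad\limsup\big(\|y+s_k-t_1\|-\|y+s_k-t\|\big)<0 .$$

**Lemma 2.** *Given a conflict, there is $\gamma>0$ such that, for all large $k$, every $n$ and every estimator,*
$$\pi_n(y,\gamma)+\pi_n(y+s_k,\gamma)\ge1-n|S_k|.$$

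*Proof.* Split $\mathbb R$ at $t$ into two closed half-lines, and take $\gamma$ small and $k$ large. By convexity, $e_y>\gamma$ on the half-line containing $t_1$, and $e_{y+s_k}>\gamma$ on the other. The two sample laws differ by at most $n|S_k|$ on any event. ∎

**Theorem 1 (Impossibility).** *Suppose that (M₀) fails. For every $\mathcal H$ there is $\gamma>0$ such that, for every $n$ and every estimator,*
$$\sup_{P\in\mathcal P}\mathsf P^*[\mathcal E_P(\hat f_n)>\gamma]\ge\tfrac12 .$$
*The supremum may be restricted to distributions for which $X$ is constant and $\mathcal H$ contains a regression function.*

*Proof.* Conflicts are preserved by scaling, so by Lemma 2 it suffices to find one. Since $\mathcal B_0$ is separable, there is a spike sequence for which $b(z)=\lim\|z+s_k\|$ exists on $\mathcal B_0$ and $b(z_0)\ne b(z_1)$ for some $z_0,z_1$ of equal norm. Set $a(z)=\|z\|$.

Both functions are convex and $1$-Lipschitz. Both are invariant under multiplication by any measurable $\xi\colon[0,1]\to\{-1,1\}$, because $b(z)=\lim\|z1_{S_k^c}+s_k\|$.

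We claim that at some point $a$ and $b$ have linearly independent Gâteaux derivatives. Otherwise, by Mazur's theorem, $b'(z)=c(z)a'(z)$ on a dense set, where $\|a'(z)\|=1$ and $|c(z)|\le1$. Taking weak* limits, we find for every $z\in\mathcal B_0$ some $g\in\partial a(z)$ and $c\in[-1,1]$ with $cg\in\partial b(z)$.

Join $z_0$ to $z_1$ by a Lipschitz curve $(z_t)$ of constant norm in a two-dimensional subspace. For almost every $t$, both $z_t$ and $b(z_t)$ are differentiable. Take $g,c$ as above at $z_t$. The functions
$$s\mapsto a(z_s)-\langle z_s,g\rangle,\qquad s\mapsto b(z_s)-c\langle z_s,g\rangle$$
are minimal at $s=t$. Hence $\langle\dot z_t,g\rangle=0$ and $\frac{d}{dt}b(z_t)=0$. This contradicts $b(z_0)\neq b(z_1)$ and proves the claim.

Let $g=a'(z)$ and $h=b'(z)$ be linearly independent. Some $v$ in the unit ball of $L^\infty$ satisfies $\int vg>0>\int vh$. Sign functions are weak* dense in that ball, so some sign function $\xi$ satisfies the same inequalities.

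Set $y=\xi z$. At $t=0$, the function $a(y-t)=a(z-t\xi)$ has negative derivative, while $b(y-t)=b(z-t\xi)$ has positive derivative. This is a conflict, with $t_0=-t_1>0$ small. ∎

## The upper bound

**Theorem 2 (Uniform consistency).** *A norm with property (M) is learnable.*

*Proof.* Choose $1$-Lipschitz functions $\psi_j\colon\mathbb R\to[0,1]$, $j\ge1$, whose integrals separate probability measures, and set
$$d(P,Q)=\sum_j2^{-j}\sup_{f\in\mathcal H}\big|(P-Q)\psi_j(y-f(x))\big|.$$
Applying (1) to $\psi_j(y-f(x))-\psi_j(y)$ gives $\mathsf E\,d(P,P_n)\le4T\beta n^{-1/q}+n^{-1/2}$.

We claim that for every $\varepsilon>0$ there is $\delta>0$ with this property: each $P\in\mathcal P$ admits $f_P\in\mathcal H$ such that $\mathcal E_Q(f_P)\le\varepsilon$ for all $Q\in\mathcal P$ with $d(P,Q)\le\delta$.

Suppose that $P^{(k)}$ violates the claim for $\delta=1/k$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a sequence $\mathbf f=(f_k)$ in $\mathcal H$, the laws of $Y-f_k(X)$ under $P^{(k)}$ are tight, so they converge along $\mathcal U$. Let $\nu(\mathbf f)$ be the norm of the limit law, which is finite by the Fatou property. Choose $\mathbf f$ with $\nu(\mathbf f)\le\inf\nu+\varepsilon/2$. There are $Q_k\in\mathcal P$ and $f_k'\in\mathcal H$ with
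$$d(P^{(k)},Q_k)\le1/k,\qquad R_{Q_k}(f_k)>R_{Q_k}(f'_k)+\varepsilon.\tag{2}$$

The laws of $(Y,f_k(X),f_k'(X))$ under $Q_k$ have a limit along $\mathcal U$, which is also their limit along a subsequence. By Skorokhod's theorem, this subsequence is realized on $[0,1]$ by $(y_k,h_k,h_k')\to(y,h,h')$ a.e. The first part of (2) identifies the laws of $y-h$ and $y-h'$, so
$$\|y-h\|=\nu(\mathbf f)\le\nu(\mathbf f')+\varepsilon/2=\|y-h'\|+\varepsilon/2 .$$
Since $h_k\to h$ and $h'_k\to h'$ in norm, (M) contradicts the second part of (2). This proves the claim.

Given the sample, choose $P'\in\mathcal P$ with $d(P',P_n)\le\delta/2$ and output $f_{P'}$. Output $0$ if there is no such $P'$. The excess risk is at most $\varepsilon$ whenever $d(P,P_n)\le\delta/2$, and the probability of this event tends to $1$ uniformly in $P$. Finally, let $\varepsilon$ decrease to $0$ slowly enough with $n$. ∎

Lemma 1 and Theorems 1 and 2 give a characterization.

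**Corollary 1.** *The norm of a separable r.i. space is learnable if and only if it has property (M₀).*

## The Luxemburg norm

The obstruction is visible for $\Phi(t)=t^2+t^4$. Here $2\|z\|_\Phi^2=m_2+\sqrt{m_2^2+4m_4}$, where $m_j=\int z^j$. As $\eta\to0$, an outlier of size $\eta^{-1/4}$ and probability $\eta$ adds $1$ to $m_4$ and nothing to $m_2$. The sample misses it, but it changes the relative weight of the two moments in the minimization.

**Lemma 3.** *Suppose that $\Phi$ is not rapid. Let $z,z'\in L^\infty$ and $\theta\in\,]0,1[$ satisfy $I(z)<1-\theta<I(z')$. There are spikes $s_k=t_k1_{S_k}$, with $t_k\to+\infty$ and $I(s_k)=\theta$, such that*
$$\limsup\|z+s_k\|_\Phi<1\le\liminf\|z'+s_k\|_\Phi .$$

*Proof.* Choose $c>1$ and $t_k\to+\infty$ with $\Phi(ct_k)/\Phi(t_k)$ bounded, and take $|S_k|=\theta/\Phi(t_k)$. The convex functions $\alpha\mapsto I(\alpha s_k)$ are uniformly bounded on $[0,c]$, hence equicontinuous at $1$. So, for some $\alpha>1$ and all large $k$,
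$$I\big(\alpha(z1_{S_k^c}+s_k)\big)\le1<I(z'1_{S_k^c}+s_k).$$
The conclusion follows because $z1_{S_k}$ and $z'1_{S_k}$ vanish in norm. ∎

**Theorem 3 (Classification).** *The Luxemburg norm is learnable if and only if $\Phi$ is a power or is rapid. In every other case the conclusion of Theorem 1 holds.*

*Proof.* For a power, $\|z+s_k\|^p-\|z\|^p-\|s_k\|^p\to0$, so Corollary 1 applies.

Let $\Phi$ be rapid. We check (M), passing to a subsequence along which $\|y_k-h'\|_\Phi$ has a limit $\ell\ge\|y-h'\|_\Phi$. Take $c>c'>\max\{\ell,\|y-h\|_\Phi\}$. Eventually $I((y_k-h')/c')\le1$, and
$$\Phi\big((t+\|h-h'\|_\infty)/c\big)=o\big(\Phi(t/c')\big)\quad\text{as }t\to+\infty .$$
Thus the functions $\Phi((y_k-h)/c)$ are uniformly integrable for large $k$, and
$$I((y_k-h)/c)\to I((y-h)/c)\le c'/c<1.$$
Therefore
$$\limsup\|y_k-h\|_\Phi\le\max\{\ell,\|y-h\|_\Phi\}\le\ell+(\|y-h\|_\Phi-\|y-h'\|_\Phi)_+ ,$$
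and Theorem 2 applies.

Finally, suppose that $\Phi$ is not rapid and that (M₀) holds. Rescale the argument so that $\Phi(1)=1$. By Lemma 3, bounded functions with the same norm, less than $1$, have the same value of $I$. For $0<\alpha<1\le t$, the constant $\alpha$ and the function $\alpha t1_{[0,1/\Phi(t)]}$ both have norm $\alpha$. Hence
$$\Phi(\alpha t)=\Phi(\alpha)\Phi(t).$$
In particular $\Phi(1/t)\Phi(t)=1$. So $x\mapsto\log\Phi(e^x)$ is continuous, odd, and additive on pairs of opposite signs. It is therefore additive, hence linear, and $\Phi$ is a power. ∎

A reflexive Orlicz space satisfies $\Delta_2$, so its Young function is not rapid. Among uniformly convex Luxemburg norms, the $L^p$ norms treated in [12] are thus the only learnable ones, up to a constant factor.

Allowing the constants in the bound to depend on $P$ does not restore a rate.

**Theorem 4 (Arbitrarily slow rates).** *Let $\Phi$ be differentiable on $\mathbb R$ and strictly convex, satisfy $\Delta_2$, and not be a power. Use the Luxemburg norm. For every $\mathcal H$, every sequence of estimators and every positive sequence $a_n\to0$, some $P\in\mathcal P$ satisfies*
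$$\mathsf P^*[\mathcal E_P(\hat f_n)>a_n]>\tfrac13\quad\text{for infinitely many }n.$$

*Proof.* The metric $D(y,y')=\|y-y'\|_\Phi+|\{y\ne y'\}|$ is complete on $L^\Phi$. Let $\mathcal Y$ be the closure of the simple functions. We first show that every ball of $\mathcal Y$ contains a conflict, meaning both $\tilde y$ and its perturbations by the spikes.

Let $y$ be simple and nonconstant. After an affine change of its values, its best constant is $0$ and $\|y\|_\Phi=1$. Then $I(y)=1$ and $\int\Phi'(y)=0$.

The numbers $\alpha>0$ for which $\Phi'(\alpha t)/\Phi'(t)$ is independent of $t>0$ form a closed multiplicative group. It is proper because $\Phi$ is not a power, so it is discrete. Fix $\alpha<1$ close to $1$ and outside this group, and choose $u,v>0$ at which the ratio differs.

Put small masses proportional to $1/\Phi'(u)$ at $u$ and to $1/\Phi'(v)$ at $-v$. Adding equal masses at two large opposite points, and the remaining mass at $0$, we obtain a probability measure $\mu$ with
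$$\int\Phi\,d\mu=1,\qquad\int\Phi'\,d\mu=0,\qquad\int\Phi'(\alpha t)\,d\mu(t)\ne0 .$$

Modify $y$ on a set of measure $\eta$ to get a simple $\tilde y$ with law $(1-\eta)\operatorname{law}(y)+\eta\mu$. Then $D(y,\tilde y)\to0$ as $\eta\to0$. We still have $I(\tilde y)=1$ and $\int\Phi'(\tilde y)=0$, so by strict convexity $0$ is the unique best constant for $\tilde y$. For small $\eta>0$ we also have $\int\Phi'(\alpha\tilde y)\ne0$. Hence there are an arbitrarily small $t\ne0$ and a $\theta$ with
$$I(\alpha(\tilde y-2t))<1-\theta<I(\alpha(\tilde y-t))<1 .$$
Lemma 3 gives spikes such that $\tilde y$ and $(s_k/\alpha)$ are in conflict, with $t_0=0$ and $t_1=2t$.

Choosing $\alpha$, then $\eta$, then $t$, we can make $\theta$ arbitrarily small. By $\Delta_2$, $I(2^js_k)\le K^j\theta$ for large $k$, so $\limsup\|s_k\|_\Phi$ is arbitrarily small too. This places a conflict in every ball around $y$.

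Now set
$$C_m=\{y\in\mathcal Y\mid(\forall n\ge m)\ \pi_n(y,a_n)\le1/3\}.$$
This set is closed, because
$$\pi_n\big(y,a_n+2D(y,y')\big)\le\pi_n(y',a_n)+nD(y,y')$$
and outer probability is continuous from below. It has empty interior: apply Lemma 2 with $n\ge m$ such that $a_n<\gamma$, and then with $k$ large. By Baire's theorem, some $y$ of arbitrarily small norm lies in no $C_m$. Take $P=P_y$. ∎

## The Orlicz norm

The next argument parallels the passage between (M) and its dual property in [7].

**Theorem 5 (Duality).** *If $\mathcal B$ is reflexive, its norm is learnable if and only if the dual norm is. In particular, on a reflexive $L^\Phi$, the norm $\|\cdot\|_\Phi^\circ$ is learnable if and only if $\Phi$ is a power.*

*Proof.* Both $\mathcal B$ and $\mathcal B^*$ are separable r.i. spaces, so it suffices to pass (M₀) from $\mathcal B$ to $\mathcal B^*$. Let $\|w\|_*\le\|w'\|_*$, and let $(\sigma_k)$ be spikes in $\mathcal B^*$ with supports $S_k$. We show that
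$$\limsup(\|w+\sigma_k\|_*-\|w'+\sigma_k\|_*)\le0.$$
We may assume that $w$ is simple and that the upper limit is a limit.

Let $x_k$ in the unit ball of $\mathcal B$ norm $w1_{S_k^c}+\sigma_k$. By averaging, we may take $x_k$ constant on the part of each level set of $w$ outside $S_k$. These constants are bounded. Along a subsequence, therefore, $x_k=z+s_k+o(1)$ in norm, with $z$ simple and $s_k=x_k1_{S_k}$.

Choose $z'$ with $\|z'\|=\|z\|$ and $\int w'z'=\|w'\|_*\|z\|\ge\int wz$. By (M₀), $\|z'+s_k\|\le1+o(1)$. Thus
$$\|w+\sigma_k\|_*=\int wz+\int\sigma_ks_k+o(1)\le\int(w'+\sigma_k)(z'+s_k)+o(1)\le\|w'+\sigma_k\|_*+o(1).$$

Finally, $\|\cdot\|^\circ_\Phi$ is dual to the Luxemburg norm of the conjugate $\Phi^*$. By reflexivity $\Phi^*$ is finite and satisfies $\Delta_2$, and it is a power exactly when $\Phi$ is. Apply Theorem 3. ∎

## A norm between the two

Call $\Phi$ *regular* if $\Phi'$ is locally absolutely continuous, $\Phi'(0)=0$, and $\Phi(t)/t\to+\infty$. Then $\Phi(t)=\int_0^\infty(|t|-r)_+\Phi''(r)\,dr$. For an integrable $z$, define $N_r(z)$ by
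$$\frac{d}{dr}N_r(z)=\Phi''(r)\,\mathsf E\big(|z|-rN_r(z)\big)_+,\qquad N_0(z)=0.\tag{3}$$
The right side is Lipschitz in the unknown, with locally integrable constant $r\Phi''(r)$. So there is a unique global solution, and it is nondecreasing. Set
$$N(z)=\lim_{r\to+\infty}N_r(z).$$

Kalton [7] renormed Orlicz sequence spaces by adding one coordinate at a time, and Talponen [13] defined variable exponent norms by a differential equation along $[0,1]$. Those norms are not rearrangement invariant in general. Equation (3) runs along the values of $|z|$, which preserves the invariance and makes outliers enter last.

**Theorem 6 (Renorming).** *Let $\Phi$ be regular.*

1. *$N$ is an r.i. norm on $L^\Phi$, and $\|z\|_\Phi\le N(z)\le\|z\|^\circ_\Phi$.*

2. *Define the risk and $\mathcal P$ with $N$. Set*
$$\delta_n=8(T+1)\beta n^{-1/q}+18\,\Phi^{-1}(\sqrt n)/\sqrt n,$$
*which tends to $0$, and choose $r_n$ with $r_n\Phi'(r_n)=\beta/\delta_n$. Let $\hat f_n$ minimize over $\mathcal H$ the convex function $N_{r_n}(Y-f(X))$, computed under $P_n$. Then*
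$$(\forall P\in\mathcal P)(\forall\tau\ge1)\quad\mathsf P^*\Big[\mathcal E_P(\hat f_n)>\frac{4\beta\tau}{\Phi^{-1}(\beta/\delta_n)}\Big]\le\frac1\tau .$$

3. *Suppose also that $\Phi$ satisfies $\Delta_2$ and $\Phi''>0$ a.e. Then $N$ is strictly convex. If $f_*$ minimizes $R_P$ over $\mathcal H$, then $N(\hat f_n(X)-f_*(X))\to0$ in outer probability, uniformly in $P\in\mathcal P$.*

The proof rests on a comparison lemma. A *supersolution* for $z$ is a locally absolutely continuous $W$ with $W'(r)\ge\Phi''(r)\mathsf E(|z|-rW(r))_+$ a.e.

**Lemma 4.** *Let $W$ be a supersolution for $z$ on $[r_0,+\infty[$ with $W(r_0)\ge N_{r_0}(z)$. Then $W(r)\ge N_r(z)$ for $r\ge r_0$. If $N_{r_0}(z)\ge c>0$, then*
$$W(r)-N_r(z)\ge\big(W(r_0)-N_{r_0}(z)\big)e^{-I(2z/c)} .$$

*Proof.* By convexity of the positive part, $U(r)=W(r)-N_r(z)$ satisfies $U'\ge-bU$, where $b(r)=r\Phi''(r)\mathsf P[|z|>rN_r(z)]$. Thus $U(r)\ge U(r_0)\exp(-\int_{r_0}^rb)$. In the second case, since $t\Phi'(t)\le\Phi(2t)$,
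$$\int_{r_0}^\infty b\le\mathsf E\int_0^{|z|/c}r\Phi''(r)\,dr\le I(2z/c).\qquad∎$$

*Proof of Theorem 6.* **Part 1.** By uniqueness, $N_r$ is homogeneous and depends only on the law of $|z|$. By Lemma 4 it is monotone in $|z|$. It is subadditive because $N_r(z)+N_r(w)$ is a supersolution for $z+w$.

If $N(z)=0$, then (3) forces $z=0$. If $0<N(z)<+\infty$, integrating (3) and using $N_r\le N$ gives $N(z)\ge N(z)I(z/N(z))$. Hence $\|z\|_\Phi\le N(z)$. For $c>0$, the function
$$c+\int_0^r\Phi''(s)\,\mathsf E(|z|-sc)_+\,ds$$
is a supersolution with limit $c(1+I(z/c))$. Hence $N(z)\le\|z\|_\Phi^\circ$.

Next, let $\Delta=\sup_{\ell\ge0}|\mathsf E(|z|-\ell)_+-\mathsf E(|z'|-\ell)_+|$. Then $N_r(z')+\Delta\Phi'(r)$ is a supersolution for $z$, so by symmetry
$$|N_r(z)-N_r(z')|\le\Phi'(r)\Delta.\tag{4}$$
In particular each $N_r$ is continuous on $L^1$, and $N=\sup_rN_r$ has the Fatou property.

**Part 2.** If $\varepsilon\ge\|z-z'\|_\infty/r$, then for $s\ge r$,
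$$|z|-s(N_s(z')+\varepsilon)\le|z'|-sN_s(z').\tag{5}$$
So $N_s(z')+\varepsilon$ is a supersolution for $z$ on $[r,+\infty[$. Lemma 4 yields
$$N(z)-N(z')\le\max\big\{N_r(z)-N_r(z'),\ \|z-z'\|_\infty/r\big\}.\tag{6}$$
Thus two residuals can be compared through $N_r$, even though $N_r$ need not be close to $N$. By (4), (6) and the definition of $\hat f_n$,
$$\mathcal E_P(\hat f_n)\le\max\{2\Phi'(r_n)\Delta_n,\ 2\beta/r_n\},\qquad\Delta_n=\sup_{f\in\mathcal H,\ \ell\ge0}\big|(P_n-P)(|y-f(x)|-\ell)_+\big|.$$

To bound $\mathsf E\Delta_n$, clip $Y$ to $[-M,M]$ with $M=\Phi^{-1}(\sqrt n)$. Since $\mathsf E\Phi(Y)\le1$, this changes $\mathsf E\Delta_n$ by at most
$$2\mathsf E(|Y|-M)_+\le2M/\Phi(M)=2M/\sqrt n.$$
After clipping, only $\ell\le M+\beta$ matters. Write $(|w|-\ell)_+=(w-\ell)_++(-w-\ell)_+$ and apply (1) to the two classes $\{\pm(y-f(x))-\ell\}$. Each contributes at most $4\big((2M+\beta)n^{-1/2}+T\beta n^{-1/q}\big)$. Therefore $\mathsf E\Delta_n\le\delta_n$.

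With probability at least $1-1/\tau$ we have $\Delta_n\le\tau\delta_n$, and then $\mathcal E_P(\hat f_n)\le2\beta\tau/r_n$. It remains to note that $\Phi(2r_n)\ge r_n\Phi'(r_n)=\beta/\delta_n$.

**Part 3.** Under $\Delta_2$, $I$ is bounded on bounded sets of $L^\Phi$. Since $\Phi''>0$ a.e., $N_r(z)>0$ whenever $z\ne0$ and $r>0$.

Suppose $N(z)=N(w)=1$ and $N(z+w)=2$. The supersolution $N_r(z)+N_r(w)$ has the same limit as $N_r(z+w)$. By the second part of Lemma 4 they coincide. Comparing derivatives and using continuity in $r$, we get, almost everywhere on $[0,1]$ and for all $r\geq0$,
$$\big(|z+w|-rN_r(z)-rN_r(w)\big)_+=\big(|z|-rN_r(z)\big)_++\big(|w|-rN_r(w)\big)_+ .$$
At $r=0$ this gives $zw\ge0$. It then shows that the strictly decreasing functions $|z|-rN_r(z)$ and $|w|-rN_r(w)$ never have opposite signs. So they vanish at the same random point $\zeta$, and $\zeta\le1+|z|/N_1(z)$.

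The function $V(r)=N_r(z)-N_r(w)$ vanishes at infinity and satisfies
$$V'(r)=\Phi''(r)\,\mathsf E\big[1_{\zeta>r}(\zeta V(\zeta)-rV(r))\big].$$
Thus $V^*(r)=\sup_{s\ge r}|V(s)|$ obeys $V^*(r)\le\int_r^\infty mV^*$, where
$$m(r)=2\Phi''(r)\,\mathsf E[\zeta1_{\zeta>r}],\qquad\int_0^\infty m\le2I(2\zeta)<+\infty.$$
Gronwall's lemma gives $V=0$. Hence $|z|=|w|$ and $z=w$, so $N$ is strictly convex.

A minimizer $f_*$ exists by weak compactness. By Part 2, it suffices to show that small excess risk implies small distance to $f_*$, uniformly on $\mathcal P\times\mathcal H$. If not, there are distributions in $\mathcal P$ and pairs of functions in $\mathcal H$ with vanishing excess risks whose residuals satisfy $N(z_k-w_k)\ge\varepsilon>0$.

By Skorokhod's theorem we may assume that $(z_k,w_k)\to(z,w)$ a.e. The convergence also holds in $L^1$, since $\Phi$ is superlinear. As $|z_k-w_k|\le2\beta$, we have $z\ne w$. Say $N(z)\ge N(w)$. Choose $t\in\,]0,1[$ with $v=(1-t)z+tw\ne0$, and set $v_k=(1-t)z_k+tw_k$. Strict convexity gives $N(v)<N(z)$.

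Set $c=N(v)/2$ and $L=\sup_kI(2v_k/c)<+\infty$. For large $r$ we have $N_r(z)>N_r(v)>c$. By (5), $N_s(z_k)+2\beta/r$ is a supersolution for $v_k$ on $[r,+\infty[$. Lemma 4 and the $L^1$-continuity of $N_r$ give
$$\liminf_k\big(N(z_k)-N(v_k)\big)\ge\big(N_r(z)-N_r(v)\big)e^{-L}-2\beta/r .$$
The right side is positive for large $r$. But $v_k$ is the residual of an element of the convex class $\mathcal H$, so the excess risk associated with $z_k$ cannot vanish. This is a contradiction. ∎

**Corollary 2.** *Every $L^\Phi$ has an equivalent learnable r.i. norm. If $L^\Phi$ is reflexive, the norm can be chosen so that the excess risk decays polynomially in $n$ and Part 3 of Theorem 6 applies.*

*Proof.* If $\Phi$ grows linearly, use the $L^1$ norm. Otherwise, let $\chi$ be a smooth probability density supported in $[1,2]$. The function
$$\int\Phi\big((s|t|-1)_+\big)\chi(s)\,ds+\sqrt{1+t^2}-1$$
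is regular, has positive second derivative, and defines the same space. In the reflexive case it satisfies $\Delta_2$, and for large $t$ it lies between multiples of $t^{p_0}$ and $t^{p_1}$, with $1<p_0\le p_1<+\infty$. Apply Theorem 6. ∎

We do not claim that the resulting exponent is optimal.

## A space that cannot be renormed

Uniform convexity, on which the Pythagorean inequalities of [12] rest, does not guarantee such a renorming.

**Theorem 7.** *There is a uniformly convex r.i. space on which every equivalent r.i. norm satisfies the conclusion of Theorem 1.*

*Proof.* For a sequence $a$ with decreasing rearrangement $a^*$, set $\|a\|_d^2=\sum_{i\ge1}i^{-1/3}(a_i^*)^2$. For $j\ge1$ set
$$\|z\|_{(j)}^2=\inf_{z=v+w}\big(2^{j/2}\|v\|_{4/3}^2+2^{-j/2}\|w\|_4^2\big),\qquad\|z\|=\big\|(\|z\|_{(j)})_{j\ge1}\big\|_d .$$
This defines an r.i. space with $L^4\subset\mathcal B\subset L^{4/3}$.

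A Lorentz sequence space with exponent $2$ is uniformly convex when the partial sums $W_n$ of its weights satisfy $\inf W_{2n}/W_n>1$ [1], as they do here. The norms $\|\cdot\|_{(j)}$ have a common modulus of convexity, being quotient norms of $L^{4/3}\oplus_2L^4$. By Day's theorem [5], a sum of such spaces over a uniformly convex sequence lattice is uniformly convex. Hence so is $\mathcal B$.

Let $s_k=2^{k/2}1_{[0,2^{-k}]}$. Then $\|s_k\|_{4/3}=2^{-k/4}$, $\|s_k\|_4=2^{k/4}$ and $\int s_k^2=1$. It follows that $\|s_k\|_{(j)}\le2^{-|j-k|/4}$ and, by Hölder's inequality, that $\int zs_j\le\sqrt2\|z\|_{(j)}$. Shifts are contractions for $\|\cdot\|_d$. So, for $a_i\ge0$ and distinct $k_i$,
$$\frac{\|a\|_d}{\sqrt2}\le\Big\|\sum_ia_is_{k_i}\Big\|\le\|a\|_d\sum_{l\in\mathbb Z}2^{-|l|/4}.\tag{7}$$

Suppose that an equivalent r.i. norm $\|\cdot\|'$ has (M₀). We use an iteration in the manner of [7]. Pass to a subsequence such that $\lim_k\|z+s_k\|'$ exists on $\mathcal B_0$. By (M₀) and homogeneity, there is a function $\psi$ such that
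$$\lim_k\|z+ts_k\|'=\|z\|'\big(1+\psi(t/\|z\|')\big)\qquad(z\in\mathcal B_0\setminus\{0\},\ t\ge0).$$
It is convex and nonnegative, and $\psi(0)=0$.

Given $a_1,\dots,a_n\ge0$, set $x_0=1$ and $x_i=x_{i-1}(1+\psi(a_i/x_{i-1}))$. For a unit vector $z\in\mathcal B_0$, the number $x_n$ is the iterated limit of $\|z+\sum a_is_{k_i}\|'$, with $k_n\to\infty$ first. By (7), there is a constant $C$ with
$$\|a\|_d/C-1\le x_n\le1+C\|a\|_d.\tag{8}$$

Take all $a_i=n^{-1/3}$. Then $\|a\|_d\le2$, so $1\le x_i\le K=1+2C$. Summing the increments gives $n\psi(n^{-1/3}/K)\le K$ for every $n$. Hence $\psi(t)\le K't^3$ on $[0,1]$ for some $K'$.

Since $x\psi(t/x)\le\psi(t)$ for $x\ge1$, it follows that $x_n\le1+K'\sum a_i^3$ whenever all $a_i\le1$. For $a_i=i^{-1/3}(1+\log i)^{-1/2}$ this bound stays finite, whereas
$$\|(a_1,\dots,a_n)\|_d^2=\sum_{i\le n}\frac1{i(1+\log i)}\to+\infty .$$
This contradicts (8). So (M₀) fails, and Theorem 1 applies. ∎

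## References

[1] Z. Altshuler, Uniform convexity in Lorentz sequence spaces, *Israel Journal of Mathematics*, Vol. 20, pp. 260–274, 1975.

[2] R. R. Bahadur and L. J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, *Annals of Mathematical Statistics*, Vol. 27, pp. 1115–1122, 1956.

[3] C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[4] P. L. Combettes, S. Salzo and S. Villa, Regularized learning schemes in feature Banach spaces, *Analysis and Applications*, Vol. 16, pp. 1–54, 2018.

[5] M. M. Day, Uniform convexity III, *Bulletin of the American Mathematical Society*, Vol. 49, pp. 745–750, 1943.

[6] T. Domínguez Benavides, J. García Falset and M. A. Japón Pineda, The τ-fixed point property for nonexpansive mappings, *Abstract and Applied Analysis*, Vol. 3, pp. 343–362, 1998.

[7] N. J. Kalton, M-ideals of compact operators, *Illinois Journal of Mathematics*, Vol. 37, pp. 147–169, 1993.

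[8] H. Köhler, On the connection between $L_p$- and risk consistency and its implications on regularized kernel methods, *Journal of Machine Learning Research*, Vol. 25, No. 213, pp. 1–33, 2024.

[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[10] F. Mies, Empirical Orlicz norms, arXiv:2510.25408.

[11] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, 1993.

[12] S. Salzo, Nonparametric Regression in Orlicz spaces?, talk at the Convegno Italo-Francese, Sestri Levante, September 2014.

[13] J. Talponen, ODE to $L^p$ norms, arXiv:1402.0528.
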